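# Every Estimator Can Be Insured: The Price of Confidence in Universal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Most guarantees in probability estimation hold on average over the sample, while a practitioner holds only one sample. Painsky and Feder proposed to insure against an unrepresentative sample by controlling a class of plausible models. In this work, we determine the price of such insurance. We show that every estimator can be converted into one that uses slightly more data and whose Kullback–Leibler loss is, with probability $1-\alpha$, at most the *expected* loss of the original plus an additive premium. This holds for each source in a model class separately, with leading constant one, and at all confidence levels at once. The premium is of order $(\Gamma+\log n)\log(1/\alpha)/n$, where $\Gamma$ is the single-letter normalized maximum likelihood regret of the class. The conversion also applies to estimators that succeed only with small probability, and it tolerates misspecification in Hellinger distance. All these bounds are tight up to a universal constant. The main tool is a reverse hypercontractive inequality for a channel that deletes some observations and replaces a few others by synthetic ones. As a consequence, we identify the minimal capacity of a confidence region with the minimax risk. We also extend the optimal deviation bounds known for multinomials and finite mixtures to every expected-risk guarantee.

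**Keywords:** minimax estimation; universal prediction; confidence regions; high-probability bounds; reverse hypercontractivity

## 1. Introduction

The theory of estimation under logarithmic loss is largely a theory of expectations. Minimax rates, adaptive bounds and competitive guarantees usually describe the divergence of an estimate averaged over all the samples that might have been drawn. This average says little about the sample at hand. Markov's inequality loses a factor of $1/\alpha$ at confidence level $1-\alpha$. The textbook remedy is to repeat the experiment about $\log(1/\alpha)$ times, which is unattractive when data are costly.

Painsky and Feder [1] suggested a different approach. They use the sample to form a class of plausible models, and then control the worst case over this class. Their experiments show an insurance-like behavior, in which the bad outcomes improve considerably and the mean deteriorates slightly.

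What must such insurance cost? Can we insure an arbitrary estimator, and keep all of its source-dependent advantages?

In this work, we answer both questions. Let $\mathcal P$ be any class of distributions with $\Gamma=\log\int\sup_{p\in\mathcal P}p<\infty$. For example, $\Gamma\le\log m$ on an alphabet of size $m$. Consider any estimator that uses $n$ samples, and let $r(p)$ be its expected Kullback–Leibler (KL) divergence under the source $p$. For $0<\eta\le1$ with $\eta n$ an integer, we construct an estimator $q^*$ that uses $(1+2\eta)n$ samples. For every $p\in\mathcal P$ and every $\alpha$, it satisfies

$$
D(p\|q^*)\le r(p)+\frac{240\,(\Gamma+\log 4n)}{\eta^2 n}\,\log\frac5\alpha \tag{1}
$$

with probability at least $1-\alpha$. We assume no convexity, entropy bound or lower bound on the densities, and no stability of the original estimator. The complexity of the estimation problem is carried by $r(p)$, and it is not multiplied by $\log(1/\alpha)$. We further show that the second term of (1) cannot be improved in general, except for its numerical constant.

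Our starting point is the leave-one-out model class of [1], which collects the estimates obtained by removing one observation. We enlarge this class by deleting a small fraction of the observations and replacing a few others by draws from a known reference distribution. We prove that, with high probability, the enlarged class gives non-negligible weight to estimates that a representative sample would have produced. A small held-out sample then suffices to compete with these estimates.

Section 2 reviews earlier results. Section 3 presents the scheme and its two main inequalities. Section 4 applies them to general model classes, and Section 5 establishes their optimality. Sections 6–8 treat normal, multinomial and large alphabet problems, and Section 9 concludes. The longer proofs are given in the appendices.

## 2. Previous Work

Painsky and Feder [1] build a confidence region for the source and return its capacity-achieving mixture or its normalized maximum likelihood (NML) distribution [2]. By the redundancy-capacity theorem [3], the loss of the mixture is at most the capacity of the region whenever the region covers the source. They do not determine how small this capacity can be. For large alphabets they introduce the leave-one-out class. Under regularity conditions on the learning curve, they show that its best member is nearly as good as the original estimate *in expectation*.

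Sharp high-probability KL bounds are recent, and they concern specific classes. For an alphabet of size $m$, Mourtada [4] proved that the optimal rate is $(m+\log m\log(1/\alpha))/n$. Earlier and concurrent bounds appear in [5–7]. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [8] obtained the same rate for mixtures of $m$ arbitrary densities, and the rate $\log m\log(1/\alpha)/n$ for a class of $m$ densities. Ma, Verchand and Samworth [9] developed general lower bounds for minimax quantiles.

The classical way to boost confidence is independent repetition followed by validation [10], which multiplies the sample size by $\log(1/\alpha)$. Additive conversions are known for algorithms with a stronger guarantee on individual sequences, namely a regret bound [6] or a leave-one-out bound [11]. We assume only a bound on the loss under the source in question.

Our analysis builds on several known ideas. Running an estimator on resampled data goes back at least to bagging [12]. Reverse hypercontractivity is due to Borell [13], and Mossel, Oleszkiewicz and Sen [14] established it on arbitrary product spaces. Their noise operator resamples from the source itself, which a statistician cannot do. Liu, van Handel and Verdú [15] replace the unknown law by a dominating measure, at a cost of order $\sqrt n$ in the exponent. We show that a slightly longer sample, together with deletions, reduces this cost to a logarithm. The proof uses Marton's sequential coupling method [16]. Our aggregation step is the midpoint method of van der Hoeven, Zhivotovskiy and Cesa-Bianchi [6], whose update under logarithmic loss is the Soft-Bayes rule [17]. To our knowledge, the inequality for the deletion channel and the resulting conversion are new.

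## 3. The Suggested Inference Scheme

Let $\mathcal X$ be a standard Borel space. All logarithms are natural. We write $D(p\|q)$ for the KL divergence, $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(p\|q)=\int(p-q)^2/q$. Recall that $H^2\le D\le\chi^2$. An estimator is a Markov kernel $q(\cdot|x^n)$, and its risk is

$$r(p)=\mathbb E_p\,D\big(p\|q(\cdot|X^n)\big).$$

A subscript on $\mathbb E$ or $\mathbb P$ indicates the common law of the i.i.d. samples.

The scheme has three parameters: an integer $1\le k\le n$, a *reference distribution* $u$, and a number $B\ge4$. We set

$$
\eta=\frac kn,\qquad N=n+k,\qquad \epsilon=\frac{k}{2N},\qquad \lambda=\frac{\eta}{120\log B},\qquad t=\frac{\lambda k}{2}=\frac{\eta^2n}{240\log B}. \tag{2}
$$

### Designing the Edited Model Class

**Definition 1.** *The edit channel $T$ maps $x^N\in\mathcal X^N$ to a random $Y^n\in\mathcal X^n$. Independently for each $i$, the symbol $x_i$ is deleted with probability $\epsilon$, is replaced by a fresh draw from $u$ with probability $1/B$, and is kept otherwise. The output consists of the first $n$ symbols of the resulting sequence. If fewer than $n$ remain, it is padded with fresh draws from $u$. We write $Tg(x^N)=\mathbb E[g(Y^n)\,|\,x^N]$.*

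The *edited model class* consists of the estimates $q(\cdot|y^n)$, weighted by $T(dy^n|x^N)$. Notice that it does not require knowledge of the source. Our first result compares an edited sample from a source $s$ with a fresh sample from a source $p$. The main case is $s=p$.

**Theorem 1.** *For all distributions $p,s$ on $\mathcal X$ and every measurable $g:\mathcal X^n\to[0,1]$,*

$$
\mathbb E_s\big[(Tg(X^N))^{-\lambda}\big]\le\frac{e^{\delta_0}}{\mathbb E_p\big[g(X^n)^{\lambda}\big]},\qquad \delta_0=1+2nH^2(s,p)+\frac{n\chi^2(p\|u)}{B}. \tag{3}
$$

The proof appears in Appendix A. Choosing $B\ge n\chi^2(p\|u)$ makes the last term of $\delta_0$ at most one, and $B$ enters $\lambda$ only through its logarithm. A very crude reference is therefore enough. Taking $g$ to be an indicator and applying Markov's inequality gives a statement that involves no loss function.

**Corollary 1.** *Let $A\subseteq\mathcal X^n$ satisfy $p^n(A)\ge\beta$. With probability at least $1-\alpha$ over $X^N\sim s^N$,*

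$$T(A|X^N)\ge\big(\alpha\beta e^{-\delta_0}\big)^{1/\lambda}.$$

In words, suppose that some procedure succeeds with probability $\beta$ on a fresh sample. Run it on $\lceil(e^{\delta_0}/(\alpha\beta))^{1/\lambda}\log(1/\alpha)\rceil$ independently edited copies of a *single* sample. Then at least one run succeeds, with probability at least $1-2\alpha$.

Both kinds of edits play a role. Suppose that $A$ requires a symbol of probability $1/n$. With constant probability this symbol is absent from the sample, and no deletion can help. On the other hand, if $A$ requires a majority of heads in fair coin tosses, replacements alone must often change about $\sqrt n$ symbols. The deletions correct such bulk fluctuations, and the replacements supply what is missing.

### Controlling the Edited Model Class

We now turn the class into one estimate. Split a sample of size $n+2k$ into $x^N$ and $x'_1,\dots,x'_k$. All densities below are taken with respect to $u$.

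1. For $y\in\mathcal X^n$, clip the density of the absolutely continuous part of $q(\cdot|y)$ to the interval $[1/B,B]$, and normalize it. Denote the result by $f_y$.
2. Set $w_1=T(\cdot|x^N)$. For $i=1,\dots,k$, let
$$
h_i=\int f_y\,w_i(dy),\qquad w_{i+1}(dy)=\frac{f_y(x'_i)+h_i(x'_i)}{2h_i(x'_i)}\,w_i(dy). \tag{4}
$$
3. Return the distribution $q^*$ with density $\frac1k\sum_{i=1}^kh_i$.

We call $q^*$ the *insured version* of $q$. It depends only on $q$, $k$, $u$ and $B$.

**Theorem 2.** *For every estimator $q$ and all distributions $p,s$ on $\mathcal X$,*

$$
\mathbb E_s\,e^{\,tD(p\|q^*)}\le\frac{e^{\delta}}{\mathbb E_p\,e^{-tD(p\|q)}},\qquad \delta=1+3nH^2(s,p)+\frac{2n\chi^2(p\|u)}{B}. \tag{5}
$$

The proof appears in Appendix B. Theorem 2 bounds the *upper* tail of the new loss in terms of the *lower* tail of the old one. To read it, define $\rho(p)=-t^{-1}\log\mathbb E_pe^{-tD(p\|q)}$. By the inequalities of Markov and Jensen,

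$$
\mathbb P_s\left(D(p\|q^*)>\rho(p)+\frac{\delta+\log(1/\alpha)}{t}\right)\le\alpha,\qquad \mathbb E_sD(p\|q^*)\le\rho(p)+\frac\delta t. \tag{6}
$$

Further,

$$
\rho(p)\le r(p),\qquad\text{and}\qquad \rho(p)\le v+\frac{\log(1/\beta)}t\quad\text{whenever}\quad\mathbb P_p\big(D(p\|q)\le v\big)\ge\beta. \tag{7}
$$

Thus, one construction provides three guarantees. An expected loss becomes a high-probability loss. An accuracy that $q$ attains only with a small probability $\beta$ becomes the typical accuracy. Finally, a guarantee under $p$ extends to nearby sources $s$, on which $q$ itself may fail completely.

## 4. General Model Classes and Inference beyond Them

Let $\mathcal P$ be a dominated class with NML regret $\Gamma=\log\int\sup_{p\in\mathcal P}p<\infty$, where the supremum is the essential one. Let $u$ be the NML distribution, so that $p\le e^\Gamma u$ and $\chi^2(p\|u)\le e^\Gamma$ for every $p\in\mathcal P$. With $B=4ne^\Gamma$ we have

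$$
\delta\le\log5+3nH^2(s,p),\qquad \frac1t=\Delta\triangleq\frac{240\,(\Gamma+\log4n)}{\eta^2n}. \tag{8}
$$

Together with (6) and (7), this proves (1).

Let $R_n=\inf_q\sup_{p\in\mathcal P}r(p)$ be the minimax risk. Let $C_n(\alpha)$ be the infimum of all $v$ for which some estimator on $n$ samples satisfies $\mathbb P_p(D(p\|q)\le v)\ge1-\alpha$ for every $p\in\mathcal P$. Such an estimator defines the confidence region $\{p\in\mathcal P:D(p\|q)\le v\}$, whose capacity is at most $v$. Conversely, the scheme of [1] turns a confidence region of capacity at most $v$ into such an estimator. Hence $C_n(\alpha)$ is the best guarantee that this scheme can attain, over all choices of the region.

**Theorem 3.** *For every class with $\Gamma<\infty$, every $1\le k\le n$ and every $\alpha\in(0,1)$,*

$$
C_{n+2k}(\alpha)\le R_n+\Delta\log\frac5\alpha,\qquad R_{n+2k}\le C_n(\alpha)+\Delta\log\frac5{1-\alpha}. \tag{9}
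$$

*In particular, suppose that $R_n$ is regularly varying with index $-a$, where $0\le a<1$. Then $C_n(\alpha_n)/R_n\to1$ whenever $\log\frac1{\alpha_n(1-\alpha_n)}=o(nR_n/\log n)$.*

**Proof.** For the first inequality, apply (1) to a nearly minimax estimator. For the second, insure an estimator that nearly attains $C_n(\alpha)$, and use (6)–(8) with $\beta=1-\alpha$. For the last claim, let $k/n$ tend to a fixed $\eta$. The additive terms are then $o(R_n)$. Since $C_n(\alpha)$ is non-increasing in $n$, every limit point of $C_n(\alpha_n)/R_n$ lies between $(1+2\eta)^{-a}$ and $(1+2\eta)^a$. Now let $\eta\to0$. □

For such classes, the minimal capacity of a confidence region equals the minimax risk to first order, including its constant. The second inequality in (9) is a strong converse: settling for a small probability of success does not reduce the attainable loss to first order.

### The Regret against a Restricted Class

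The robust formulation in [1] measures the regret

$$D(p\|q)-\inf_{p'\in\mathcal P_r}D(p\|p'),$$

where the restricted class $\mathcal P_r$ need not contain $p$. The regret may be negative. Consequently, a small expected regret need not give a comparable bound even with constant probability [6,18].

Since the coefficient of $r(p)$ in (1) is exactly one, we may subtract the infimum, when it is finite, from both sides. Therefore, *if $q$ has expected regret at most $F$ on $\mathcal P$, then $q^*$ has regret at most $F+\Delta\log(5/\alpha)$ with probability at least $1-\alpha$.*

On an alphabet of size $m$ we may take $\mathcal P$ to be the entire simplex, with $\Gamma=\log m$. The same value applies to supervised learning with $m$ labels and a known feature distribution, whatever the dimension of the features. There, $\mathcal P$ consists of all joint laws with the given marginal. By the chain rule, the divergence of the conditional law of $q^*$ is at most $D(p\|q^*)$.

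## 5. Optimality of the Suggested Scheme

By (6) and (7), each of the quantities $\log(1/\alpha)$, $nH^2(s,p)$ and $\log(1/\beta)$ is charged at a rate of order $\log B/(\eta^2n)$. We now show that all three charges are necessary, even for an estimator that is designed for the class.

**Theorem 4.** *Let $d$ be an integer with $10/\eta^2\le d\le n/4$, and let $M\ge\max\{32,d\}$ be a prime. Set*

$$L=80\eta^2d,\qquad B=M^2,\qquad v_*=\frac{L\log B}{1280\,\eta^2n}.$$

*There are two finite classes $\mathcal P_0,\mathcal P_1$, each with an estimator $q$ on $n$ samples, that have the following properties. Each class has $\Gamma\le\log M$ and a reference $u$ with $n\chi^2(p\|u)\le2B$ for all its members. Further, for every estimator $\hat q$ on $n+2k$ samples:*

*(a) Some $p\in\mathcal P_1$ satisfies $\mathbb P_p\big(D(p\|\hat q)>r(p)+v_*\big)\ge e^{-L}/16$.*

*(b) Some $p\in\mathcal P_1$ and some $s$ with $nH^2(s,p)\le L$ satisfy $\mathbb P_s\big(D(p\|\hat q)>r(p)+v_*\big)\ge1/4$.*

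*(c) Every $p\in\mathcal P_0$ satisfies $\mathbb P_p\big(D(p\|q)=0\big)\ge e^{-L}/2$, and yet some $p\in\mathcal P_0$ satisfies $\mathbb P_p\big(D(p\|\hat q)>v_*\big)\ge1/4$.*

The proof appears in Appendix C. It combines the rare-symbol construction of [4,7] with random linear equations. For $M\ge4n$ we have $\Gamma+\log4n\le\log B$, so (1) is tight as well.

It also follows that $\Gamma$ cannot be replaced in (1) by the capacity of the class. Indeed, the capacity of $\mathcal P_1$ is at most $16v_*$ (Appendix C). Fix $d$ and $\eta$, and let $\log M$ be of order $n$. Then $v_*$ and the capacity are bounded, and $v_*$ stays away from zero, while the modified premium would tend to zero.

## 6. The Normal Distribution

Let $p_\mu=\mathcal N(\mu,I_d)$ with $\mu\in\mathbb R^d$. Here $\Gamma=\infty$. However, Theorem 2 only needs a reference for a rough confidence region, and we may obtain one from $k$ additional samples.

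**Corollary 2.** *For every estimator $q$ on $n$ samples there is an estimator $q^*$ on $n+3k$ samples with the following property. For every $\mu$, and every $\alpha$ with $2d+3\log(2/\alpha)\le k$, with probability at least $1-\alpha$,*

$$D(p_\mu\|q^*)\le r(p_\mu)+\frac{960\log(4d/\eta)}{\eta^2n}\log\frac5\alpha .$$

The proof appears in Appendix D. Any gain in expected loss, for example from shrinkage, sparsity or shape constraints, is thus retained with high probability. The dimension enters the premium only logarithmically.

## 7. The Multinomial Distribution and Finite Mixtures

Let $\mathcal P$ be the class of all mixtures of $m\ge2$ known, arbitrary distributions. The multinomial family is the case of point masses. Here $\Gamma\le\log m$, and a rough confidence region again removes the $\log n$ term from (1).

**Corollary 3.** *There is a universal constant $c$ with the following property. For every estimator $q$ on $n$ samples and every $\alpha$, some estimator $q^*$ on $n+3k$ samples satisfies, for every $p\in\mathcal P$, with probability at least $1-\alpha$,*

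$$D(p\|q^*)\le r(p)+\frac{c\log(m/\eta)}{\eta^2n}\log\frac e\alpha .$$

The proof appears in Appendix D. Take $\eta=1$. The Laplace estimator has $r(p)\le m/n$, and we recover the optimal rate of [4]. The progressive mixture [19] has $r(p)\le(\log m)/n$ when $p$ is one of the $m$ components, and we recover the optimal model aggregation rate of [8]. Corollary 3 shows that the same deviation term can be attached to *any* expected-risk guarantee.

For example, suppose that at most $j$ of the mixture weights are nonzero. Use half of the sample to compute, for each of the $\binom mj$ supports, the estimator of [8], whose expected loss is $O(j/n)$. A progressive mixture of these estimates on the other half has $r(p)=O(j\log(em/j)/n)$. Its insured version attains

$$O\left(\frac{j\log(em/j)+\log m\,\log(e/\alpha)}{n}\right)$$

with probability at least $1-\alpha$.

## 8. Large Alphabet Probability Estimation

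When $m\gg n$, worst-case rates are uninformative, and source-dependent guarantees are essential. Orlitsky and Suresh [20] compare an estimator with an oracle that knows $p$ up to a permutation of the symbols. Let $r^{\rm or}_{n_0}(p)$ be the risk of this oracle when the sample size is Poisson with mean $n_0$. In this model, Han, Niles-Weed, Shen and Wu ([21], Theorem 1.1) give an estimator whose expected loss is at most

$$r^{\rm or}_{n_0}(p)+c\min\{n_0^{-2/3},m/n_0\}\log^{14}(n_0m).$$

**Corollary 4.** *Let $k\le n/2$. There is an estimator $q^*$ on $n+2k$ samples such that, for every $p$ on $m$ symbols and every $\alpha$, with probability at least $1-\alpha$,*

$$D(p\|q^*)\le r^{\rm or}_{n-k}(p)+c\min\Big\{n^{-2/3},\frac mn\Big\}\log^{14}(nm)+\frac{c\log(nm)}{\eta^2n}\log\frac e\alpha,$$

*where $c$ is a universal constant.*

**Proof.** Let $J$ be Poisson with mean $n-k$. Apply the estimator of [21] to the first $J$ samples if $J\le n$, and use the uniform distribution otherwise. Let $q$ be the average of these estimates over $J$. By convexity and Chebyshev's inequality, the risk increases by at most $\mathbb P(J>n)\log m\le(\log m)/(\eta^2n)$. Now apply (1). □

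For fixed $\eta$ and $m\ge n^{1/3}$, the last term is negligible for all $\alpha\ge\exp(-n^{1/3})$. The competitive guarantee then holds for all but an exponentially small fraction of the samples, against an oracle with a slightly smaller sample.

## 9. Discussion and Conclusions

We have shown that, under logarithmic loss, success with small probability, success in expectation and success with high probability are nearly the same requirement. They differ by a small fraction of additional data and an additive premium, and we have determined the worst-case order of this premium. The conversion acts on each source separately. It therefore preserves adaptive, competitive and misspecified guarantees, which explains why the insurance proposed in [1] can be inexpensive.

Our results have several limitations. First, they concern samples and not computation: $q^*$ is an integral over edits, and the number of runs in Corollary 1 is large. Second, we did not optimize the constants, so the bounds are not intended for small samples. Third, the premium is optimal over all classes with a given $\Gamma$, but a particular class may admit a smaller one.

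Finally, our supervised result requires a known feature distribution, since the edit channel must synthesize observations. It would be interesting to determine how many unlabeled samples can take its place, and whether a similar inequality holds for sources with memory.

## Appendix A. A Proof of Theorem 1

Write $\Lambda=\log B\ge\log 4$, $\gamma=1/B$, $\sigma=1-\epsilon-\gamma$ and $\chi^2=\chi^2(p\|u)$. We may assume that $\chi^2<\infty$. Notice that $\eta/4\le\epsilon\le1/4$ and $\sigma\ge1/2$.

Let $\phi(a,b)=a\log(a/b)-a+b$. Then $0\le\phi(a,b)\le(a-b)^2/b$, and $D(P\|Q)=\int\phi(P,Q)$ for probability densities. We use the variational inequality

$$\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_Pe^f. \tag{A1}$$

Applied to $f=\log(p/u)$, it gives, for every distribution $\omega$,

$$D(\omega\|u)=D(\omega\|p)+\mathbb E_\omega\log\frac pu\le2D(\omega\|p)+\log(1+\chi^2). \tag{A2}$$

An *edit* is one of the instructions "keep", "delete" or "replace by $y$". Let $W_0$ be the law of an edit in Definition 1. It assigns these instructions the weights $\sigma$, $\epsilon$ and $\gamma u(dy)$. We first bound the cost of steering one symbol from a law $\nu$ to a law $\omega$.

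**Lemma A1.** *Let $\nu,\omega$ be distributions on $\mathcal X$ with $D(\omega\|p)<\infty$. There is a law $W(\cdot|x)$ on edits with the following properties. If $X\sim\nu$ is edited according to $W(\cdot|X)$, then it is deleted with probability $\epsilon$, and given that it is not deleted, the result has law $\omega$. Further,*

$$\mathbb E_\nu D\big(W(\cdot|X)\|W_0\big)\le\frac{7\Lambda}{\epsilon}H^2(\nu,\omega)+3D(\omega\|p)+\frac{3\chi^2}B. \tag{A3}$$

**Proof.** Take densities with respect to a common measure, and define

$$a=\min\{1,\sigma\omega/\nu\},\qquad \xi=(\sigma\omega-\nu)_+,\qquad z=\gamma\omega+\xi,\qquad b=\epsilon+\int z,$$

with $a=1$ where $\nu=0$. Then $a\nu=\sigma\omega-\xi$, $\xi\le z\le\omega$, and $\int(1-a)\nu=1-\sigma+\int\xi=b$.

Keep $x$ with probability $a(x)$. Otherwise, delete it with probability $\epsilon/b$, or replace it by $y$ with density $z(y)/b$. The overall probability of deletion is $\epsilon$. The surviving symbol has sub-probability density $a\nu+z=(1-\epsilon)\omega$, as required.

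By the chain rule, the left side of (A3) equals

$$\mathbb E_\nu D\big(\mathrm{Ber}(a)\|\mathrm{Ber}(\sigma)\big)+\left[\int z\log\frac z{\gamma u}-b\log\frac b{1-\sigma}\right]. \tag{A4}$$

For the first term, we have $(a-\sigma)^2\le4(\sqrt a-\sqrt\sigma)^2\le4\sigma(\sqrt{\omega/\nu}-1)^2$. Since $D\le\chi^2$ for any pair of laws and $1-\sigma\ge\epsilon$,

$$\mathbb E_\nu D\big(\mathrm{Ber}(a)\|\mathrm{Ber}(\sigma)\big)\le\frac{\mathbb E_\nu(a-\sigma)^2}{\sigma(1-\sigma)}\le\frac4\epsilon H^2(\nu,\omega). \tag{A5}$$

Next, $b\log\frac b{1-\sigma}\ge b-(1-\sigma)=\int z-\gamma$, so the bracket in (A4) is at most $\int\phi(z,\gamma u)$. Convexity of $\phi$ in its first argument, together with $z\le\omega$, gives

$$\phi(z,\gamma u)\le\phi(\gamma\omega,\gamma u)+\xi\log\frac z{\gamma u}\le\gamma\phi(\omega,u)+\Lambda\xi+\xi\log\frac\omega u. \tag{A6}$$

We claim that

$$\xi\log\frac\omega u\le(\Lambda+2)\xi+2\phi(\omega,p)+\frac{2(p-u)^2}{Bu}. \tag{A7}$$

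Since $\xi\le\omega$ and $\phi(\omega,p)\ge\omega(\log(\omega/p)-1)_+$, we have $\xi\log(\omega/p)\le\xi+\phi(\omega,p)$. This proves (A7) where $p\le2u$. Where $p>2u$, write

$$\log\frac\omega u=2\log\frac\omega p+\Lambda+\log\frac{p^2}{B\omega u}.$$

By $\log x\le x/e$, the last term multiplied by $\xi$ is at most $p^2/(eBu)\le2(p-u)^2/(Bu)$. This proves the claim.

Finally, the Cauchy–Schwarz inequality gives $\omega\le\nu/\sigma+(\sqrt\omega-\sqrt\nu)^2/(1-\sigma)$. Hence

$$\int\xi\le\frac{H^2(\nu,\omega)}\epsilon. \tag{A8}$$

Combining (A2) and (A4)–(A8), the cost is at most

$$\frac{2\Lambda+6}{\epsilon}H^2(\nu,\omega)+(2+2\gamma)D(\omega\|p)+\frac{3\chi^2}B,$$

which implies (A3). □

Inequality (A8) is where the deletions matter. Owing to the slack $\epsilon$, the mass that must be synthesized is of the order of the *squared* Hellinger distance. Therefore, its sum over the sample can be controlled by the chain rule.

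A *script* consists of $N$ edits and $n$ padding symbols, where the $j$th padding symbol is used if fewer than $j$ symbols survive. The output $Y^n$ is a function of $x^N$ and the script. The channel $T$ corresponds to the script law $S_0=W_0^N\times u^n$.

**Lemma A2.** *Let $\nu$ and $\omega$ be laws on $\mathcal X^N$ and $\mathcal X^n$ whose densities with respect to $s^N$ and $p^n$ are bounded away from zero and infinity. There is a script law $S(\cdot|x^N)$ under which $X^N\sim\nu$ yields $Y^n\sim\omega$, and*

$$\lambda\,\mathbb E_\nu D\big(S(\cdot|X^N)\|S_0\big)\le D(\nu\|s^N)+D(\omega\|p^n)+\delta_0. \tag{A9}$$

**Proof.** Let $\nu_i=\nu(\cdot|X^{i-1})$ and $\omega_j=\omega(\cdot|Y^{j-1})$ denote the conditional laws of the next coordinate. Generate $X_1,\dots,X_N$ in order, with $X_i\sim\nu_i$.

Suppose that $j-1<n$ output symbols were produced before step $i$. We then call the step *active*, and edit $X_i$ by Lemma A1 applied to $(\nu_i,\omega_j)$. At all other steps we use $W_0$. After step $N$, we draw each missing output $Y_j$ from $\omega_j$, in order, and the unused padding symbols from $u$. Each edit depends on $X^N$ only through the symbols read so far, so these rules define a kernel $S(\cdot|x^N)$.

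Given the past and the event that $Y_j$ is produced at the current step, its law is $\omega_j$. The same holds if it is padded. Thus $Y^n\sim\omega$. With $\ell_j=D(\omega_j\|p)$, the chain rule gives

$$\mathbb E\sum_{j=1}^n\ell_j=D(\omega\|p^n),\qquad\mathbb E\sum_{i=1}^ND(\nu_i\|s)=D(\nu\|s^N). \tag{A10}$$

Given the past, every step is a deletion with probability $\epsilon$. Hence the number $J$ of deletions is binomial, with mean $k/2$ and variance at most $k/2$. The number of padded outputs is $(J-k)_+\le(J-k/2)^2/(2k)$, and its mean is at most $1/4$.

By the chain rule, $\mathbb E_\nu D(S(\cdot|X^N)\|S_0)$ is the expected sum of the costs of the active steps and of the padded outputs. By (A2), a padded output costs at most $2\ell_j+\Lambda+\chi^2/B$. For an active step, the triangle inequality gives

$$H^2(\nu_i,\omega_j)\le3\big(D(\nu_i\|s)+H^2(s,p)+\ell_j\big).$$

By (A3) and $1/\epsilon\le4/\eta$, its cost is at most

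$$\frac{84\Lambda}\eta\big(D(\nu_i\|s)+H^2(s,p)\big)+\frac{88\Lambda}\eta\ell_j+\frac{3\chi^2}B .$$

An active step produces its output with conditional probability $1-\epsilon\ge3/4$, and its value of $\ell_j$ is determined by the past. Therefore, the expected sum of $\ell_j$ over the active steps is at most $4/3$ times the expected sum of $\ell_j$ over the outputs that are not padded. Since $\frac43\cdot88\le120$ and $N\le2n$, the identities (A10) bound the total cost by

$$\frac{120\Lambda}\eta\big(D(\nu\|s^N)+D(\omega\|p^n)+2nH^2(s,p)\big)+\frac{7n\chi^2}B+\frac\Lambda4 .$$

Multiplying by $\lambda=\eta/(120\Lambda)$ proves (A9). □

We now prove the theorem. Assume first that $g$ is bounded away from zero. Set $Z_1=\mathbb E_s(Tg)^{-\lambda}$ and $Z_2=\mathbb E_pg^\lambda$, and apply Lemma A2 to

$$d\nu=\frac{(Tg)^{-\lambda}}{Z_1}\,ds^N,\qquad d\omega=\frac{g^\lambda}{Z_2}\,dp^n .$$

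For every $x^N$, inequality (A1) on the space of scripts gives

$$\log Tg(x^N)\ge\mathbb E_{S(\cdot|x^N)}\log g(Y^n)-D\big(S(\cdot|x^N)\|S_0\big).$$

Average over $\nu$, multiply by $\lambda$ and use (A9). We obtain

$$\lambda\,\mathbb E_\nu\log Tg+D(\nu\|s^N)\ge\lambda\,\mathbb E_\omega\log g-D(\omega\|p^n)-\delta_0 .$$

The left side equals $-\log Z_1$, and the right side equals $\log Z_2-\delta_0$. This is (3). For a general $g$, apply the result to $\max\{g,c\}$ and let $c\downarrow0$, using monotone convergence. □

## Appendix B. A Proof of Theorem 2

We keep the notation of Appendix A, assume that $\chi^2<\infty$, and write $\tau=H^2(s,p)$. We first show that clipping is harmless.

**Lemma A3.** *For every $y$, $D(p\|f_y)\le D(p\|q(\cdot|y))+\chi^2/B$.*

**Proof.** Take densities with respect to $u$. Let $f$ be the density of the absolutely continuous part of $q(\cdot|y)$, and let a bar denote clipping to $[1/B,B]$. Since $\int f\,du\le1$, we have $\int\phi(p,f)\,du\le D(p\|q(\cdot|y))$.

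At each point, either $\bar f$ lies between $f$ and $p$, or $\bar f=\bar p$. The function $\phi(p,\cdot)$ decreases up to $p$ and increases afterwards. Hence $\phi(p,\bar f)\le\phi(p,f)+\phi(p,\bar p)$. Considering the cases $p>B$ and $p<1/B$ separately gives

$$\phi(p,\bar p)\le\frac{(p-\bar p)^2}{\bar p}\le\frac{(p-1)^2}{B}.$$

Finally, with $Z=\int\bar f\,du$,

$$D(p\|f_y)=\int\phi(p,\bar f)\,du+\log Z+1-Z\le\int\phi(p,\bar f)\,du. \qquad\square$$

The next lemma is the midpoint argument of [6], in a form that allows $s\ne p$. Let $\psi(z)=\log\frac{1+e^z}2$.

**Lemma A4.** *If $V:\mathcal X\to[-4\Lambda,4\Lambda]$ is measurable, then $\mathbb E_se^{-\lambda\psi(V)}\le\exp\big(-\frac\lambda2\mathbb E_pV+\tau\big)$.*

**Proof.** We have $|\psi(z)|\le|z|$ and $\psi(z)=z/2+\log\cosh(z/2)$. Since $\tanh x\ge x/(1+x)$ for $x\ge0$, it follows that for $|z|\le4\Lambda$,

$$\log\cosh\frac z2\ge\frac{z^2}{8+4|z|}\ge\frac{z^2}{22\Lambda}\ge2\lambda z^2 .$$

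Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get

$$\mathbb E_se^{-\lambda\psi(V)}\le1-\frac\lambda2\mathbb E_sV-\lambda^2\mathbb E_sV^2 .$$

Next, $p-s=2\sqrt s(\sqrt p-\sqrt s)+(\sqrt p-\sqrt s)^2$. By the Cauchy–Schwarz inequality,

$$\frac\lambda2(\mathbb E_pV-\mathbb E_sV)\le\lambda\sqrt{\tau\,\mathbb E_sV^2}+2\lambda\Lambda\tau\le\lambda^2\mathbb E_sV^2+\tau .$$

Combining the last two displays with $1+x\le e^x$ proves the lemma. □

Condition on $X^N$, and let $V_{i,y}=\log(f_y/h_i)$. All the densities $f_y$ and $h_i$ take values in $[B^{-2},B^2]$, so $|V_{i,y}|\le4\Lambda$. The function $V_{i,y}$ is determined by $X'_1,\dots,X'_{i-1}$. Applying Lemma A4 successively, we see that for each $y$ the variable

$$U_y=\exp\left(\sum_{i=1}^k\Big[\frac\lambda2\big(D(p\|h_i)-D(p\|f_y)\big)-\lambda\psi\big(V_{i,y}(X'_i)\big)\Big]-k\tau\right)$$

has conditional mean at most one.

Define $g(y)=\exp\big(-\frac k2D(p\|f_y)\big)\in(0,1]$ and $\pi(dy)=g(y)\,w_1(dy)/Tg(X^N)$. The distribution $\pi$ depends on the data only through $X^N$, so $\int U_y\,\pi(dy)$ also has conditional mean at most one.

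By (4), $w_{k+1}$ is a probability measure with density $\exp\sum_i\psi(V_{i,y}(X'_i))$ with respect to $w_1$. Therefore, (A1) gives

$$\int\sum_{i=1}^k\psi\big(V_{i,y}(X'_i)\big)\,\pi(dy)\le D(\pi\|w_1)=\int\log g\,d\pi-\log Tg(X^N).$$

Further, $\sum_iD(p\|h_i)\ge kD(p\|q^*)$ by convexity. By Jensen's inequality and $t=\lambda k/2$,

$$\log\int U_y\,\pi(dy)\ge\int\log U_y\,\pi(dy)\ge tD(p\|q^*)+\lambda\log Tg(X^N)-k\tau .$$

It follows that

$$\mathbb E_s\big[e^{tD(p\|q^*)}\,\big|\,X^N\big]\le e^{k\tau}\,\big(Tg(X^N)\big)^{-\lambda}.$$

Take expectations and apply Theorem 1. By Lemma A3, $\mathbb E_pg^\lambda\ge e^{-t\chi^2/B}\,\mathbb E_pe^{-tD(p\|q)}$. Since $k\le n$ and $t\le n$, we have $\delta_0+k\tau+t\chi^2/B\le\delta$, and (5) follows. □

## Appendix C. A Proof of Theorem 4

Let $N'=n+2k$, let $\mathbb F$ be the field with $M$ elements, and let $\mathcal X=\{*\}\cup(\mathbb F^d\times\mathbb F)$. For $\theta\in\mathbb F^d$, let $P_\theta$ be the law of $(Z,\langle Z,\theta\rangle)$, where $Z$ is uniform on $\mathbb F^d$. Let $U$ be uniform on $\mathbb F^d\times\mathbb F$, and let $\mathbf 1_*$ be the point mass at $*$. Define

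$$p_{a,\theta}=(1-a)\mathbf 1_*+aP_\theta,\qquad u_a=(1-a)\mathbf 1_*+aU,\qquad a_0=\frac{d-1}{N'},\qquad a_1=\frac{(1+\eta)d}n\le\frac12,$$

and let $\mathcal P_i=\{p_{a_i,\theta}:\theta\in\mathbb F^d\}$. Each observation other than $*$ is a linear equation in $\theta$.

For $a\in\{a_0,a_1\}$ we have $p_{a,\theta}\le Mu_a$ and $n\chi^2(p_{a,\theta}\|u_a)=na(M-1)\le2B$. This gives the stated bounds on $\Gamma$ and $\chi^2$. Notice that $v_*=d\log M/(8n)$ and $D(p_{a,\theta}\|u_a)=a\log M\le16v_*$, which bounds the capacity.

**The two classes are close.** We have $N'(a_1-a_0)\le5\eta d+1\le6\eta d$. Since $d\ge10$, the $\chi^2$ divergence between $p_{a_0,\theta}$ and $p_{a_1,\theta}$, in either direction, is at most

$$\frac{2(a_1-a_0)^2}{a_0}\le\frac{72\eta^2d^2}{(d-1)N'}\le\frac L{N'}. \tag{A11}$$

Consider an event that depends on at most $N'$ samples and has probability $x$ under one of these sources. By the Cauchy–Schwarz inequality, it has probability at least $x^2e^{-L}$ under the other.

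**The estimator $q$.** On $\mathcal P_i$, let $q$ return $p_{a_i,\theta}$ if the observed equations have a unique solution $\theta$, and $u_{a_i}$ otherwise. Under $p_{a_1,\theta}$, Chebyshev's inequality shows that fewer than $d$ equations are observed with probability at most $2/(\eta^2d)\le1/5$. Further, $d$ uniform vectors are linearly dependent with probability at most $1/(M-1)\le1/31$.

Hence $\theta$ is recovered with probability at least $3/4$, and

$$r(p)\le\frac{a_1}4\log M\qquad\text{for }p\in\mathcal P_1. \tag{A12}$$

By (A11), under $p_{a_0,\theta}$ it is recovered with probability at least $\frac9{16}e^{-L}$. This proves the first part of (c).

**An arbitrary estimator $\hat q$.** Let $\hat P$ be the conditional law of $\hat q$ outside $*$, with $\hat P=U$ if $\hat q=\mathbf 1_*$. By the chain rule, $D(p_{a,\theta}\|\hat q)\ge aD(P_\theta\|\hat P)$. Define the event

$$A_\theta=\Big\{D(P_\theta\|\hat P)>\tfrac12\log M\Big\}.$$

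Draw $\theta$ uniformly, and then draw $N'$ samples from $p_{a_0,\theta}$. The number of equations is binomial with integer mean $d-1$, which is also its median. With probability at least $1/2$, the posterior of $\theta$ is therefore uniform on an affine subspace of positive dimension.

Condition on such a sample. For a fraction at least $1-1/M$ of the vectors $Z$, the value $\langle Z,\theta\rangle$ is uniform. Thus, the mutual information between $\theta$ and a fresh draw from $P_\theta$ is at least $(1-1/M)\log M$. The same quantity bounds $\mathbb E\,D(P_\theta\|Q)$ from below for every fixed $Q$. For $Q=(\hat P+U)/2$ we have

$$D(P_\theta\|Q)\le\min\{D(P_\theta\|\hat P),\log M\}+\log2 .$$

Since $M\ge32$, the posterior mean of this minimum is at least $\frac34\log M$. Hence $A_\theta$ has posterior probability at least $1/2$. We conclude that some $\theta$ satisfies

$$p_{a_0,\theta}^{N'}(A_\theta)\ge\frac14,\qquad\text{and so, by (A11),}\qquad p_{a_1,\theta}^{N'}(A_\theta)\ge\frac{e^{-L}}{16}.$$

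On $A_\theta$, inequality (A12) gives $D(p_{a_1,\theta}\|\hat q)>\frac{a_1}2\log M\ge r(p_{a_1,\theta})+v_*$. This proves (a). It also proves (b) with $s=p_{a_0,\theta}$, since (A11) implies $nH^2(s,p_{a_1,\theta})\le L$. Finally, $a_0\ge0.3\,d/n$, so on $A_\theta$ we have $D(p_{a_0,\theta}\|\hat q)>\frac{a_0}2\log M\ge v_*$. This completes (c). □

## Appendix D. Proofs of Corollaries 2 and 3

In both cases we construct $u$ from $k$ separate samples. We then condition on these samples and apply (6) and (7) at level $\alpha/2$, with $s=p$.

**The normal distribution.** Let $\bar x$ be the mean of the $k$ samples, $u=\mathcal N(\bar x,I_d)$ and $B=4d/\eta$. Set $b=2d+3\log(2/\alpha)\le k$. A chi-squared variable with $d$ degrees of freedom exceeds $d+2\sqrt{dx}+2x$ with probability at most $e^{-x}$ [22]. Hence $k\|\bar x-\mu\|^2\le b$ with probability at least $1-\alpha/2$. On this event,

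$$\chi^2(p_\mu\|u)=e^{\|\bar x-\mu\|^2}-1\le\frac{2b}k,\qquad \delta\le1+\frac bd\le3+3\log\frac2\alpha .$$

Therefore $\delta+\log(2/\alpha)\le4\log(5/\alpha)$, which proves Corollary 2. □

**Finite mixtures.** Write $p_w=\sum_jw_jp_j$. The local Hellinger covering numbers of $\mathcal P$ are at most $64^{m-1}$ ([8], Theorem 2). As shown there, the Birgé–Le Cam tournament then gives an estimate $\tilde p$ such that, with probability at least $1-\alpha/2$,

$$H^2(p,\tilde p)\le h^2\triangleq c_0\,\frac{m+\log(2/\alpha)}k,$$

where $c_0$ is a universal constant. We work on this event.

Fix a finite Hellinger $h$-net of $\mathcal P$, and let $p_0$ be a point of the net closest to $\tilde p$. Then $H(p,p_0)\le3h$, so the weights of $p$ belong to the compact set $\{w:H(p_w,p_0)\le3h\}$. Let $w^{(j)}$ maximize $w_j$ over this set, and define

$$u=\frac1m\sum_{j=1}^mp_{w^{(j)}}.$$

Then $p\le mu$. By convexity of $H^2$ we have $H(u,p_0)\le3h$, and hence $H(p,u)\le6h$. It follows that

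$$\chi^2(p\|u)=\int(\sqrt p-\sqrt u)^2\big(1+\sqrt{p/u}\big)^2\le144\,mh^2 .$$

With $B=m^2/\eta$ we obtain $\delta\le1+288c_0(1+\log(2/\alpha))$, which proves Corollary 3. □
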